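# Forgery of statistical independence and the optimality of Brownian paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** The covariances generated by Brownian paths detect every dependence between two square-integrable variables, but only finitely many of them can be computed. We determine, up to constant factors, how much dependence can escape $m$ given tests. For $d\ge2$ uniform variables and any $m$ integrable test functions, we construct a joint law with mutual information at most $I$ that reproduces independence on every test, yet has Brownian covariance of order at least $m^{-1}(\log m)^{d-1}\sqrt{\min(I,\log m)}$. With high probability, $m$ draws of Brownian paths let nothing of larger order through, so they are optimal tests. The guarantee with $I=\infty$ extends to all variables with a common bound on a moment of order $p>d/2$, and fails at $p=d/2$.

## I. INTRODUCTION AND OVERVIEW

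The independence of two random variables $\mathsf X,\mathsf Y$ amounts to infinitely many equations, one vanishing covariance for each pair of transformations. Brownian motion condenses them into a single number. The root mean square of $\mathrm{cov}[\mathsf B(\mathsf X),\mathsf B'(\mathsf Y)]$ over independent paths $\mathsf B,\mathsf B'$, called Brownian covariance, is proportional to distance covariance and vanishes only under independence [1–3].

Wens [4] explained this geometrically. Brownian paths *forge* any bounded continuous test covariance with positive probability, so two $L_2$ variables are independent exactly when their stochastic covariance vanishes almost surely (a.s.). He also suggested implementing this criterion by drawing many paths. The argument does not say how many are needed, or whether other functions would do better. Related tests use finitely many random features [5, 6].

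Here we turn the forgery around. An observer selects $m$ tests, and a forger who knows them looks for strongly dependent variables that mimic independence exactly on each one. For two uniform variables, we show that the forger can always reach a Brownian covariance of order $(\log m)^{3/2}/m$. Against $m$ random pairs of Brownian paths, with high probability the forger can do no better. No choice of test functions therefore improves on the finite version of Wens's test by more than a constant factor. We prove this for any number of variables and any budget of mutual information, and we locate the moment exponent at which the Brownian guarantee breaks down.

The closest earlier work is in approximation theory. Bilyk, Neumayer and T. Ullrich [7, Theorem 1.2] recently proved that the Kolmogorov widths, in the uniform norm, of the Cameron–Martin ball of the $d$-parameter Brownian sheet have order $(\log m)^{d-1/2}/m$. The planar case goes back to Talagrand and Temlyakov [8, 9]. See [10] for the upper bound and [11] for another solution of the underlying small ball problem. By duality, this result provides *some* two laws that agree on $m$ tests and lie that far apart.

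A forger needs one of the two laws to be the independent one, and this is a real restriction. If both signs of a perturbation of the uniform density remain nonnegative, its mutual information is at most $\log 2$. Our upper bound shows that such perturbations lose a factor $\sqrt{\log m}$. Moreover, in the neighboring problem of approximation by atoms, the uniform law is strictly easier than the worst law when $d\ge3$ [12].

We obtain the forgery by letting the uniform density perform a multiplicative random walk that conserves all the tests. The mechanism is adapted from Eldan's stochastic localization [13], with noise projected onto a subspace as in [14, 15]. A comparison lemma controls the walk for arbitrary tests by reducing its second moments to the count of dyadic boxes used in [7]. The converse combines Mendelson's small ball method [16] with a multiscale expansion in the spirit of [10].

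## II. MAIN RESULTS

This section states the theorems and explains the ideas behind them. The proofs are in Section III. Throughout, $d\ge2$ and $m\ge2$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $d$, and on the moment exponent $p$ where it appears.

### A. Forgery of independence

Let $\mathsf X=(\mathsf X_1,\dots,\mathsf X_d)$ have law $\mu$, let $\pi$ be the product of its marginals, and set $\theta=\mu-\pi$. We write $\theta(F)=\int F\,d\theta$ and say that $\mathsf X$ *passes the test* $F$ if $\theta(F)=0$. For $d=2$ and $F(x)=f(x_1)g(x_2)$, the number $\theta(F)$ is the covariance $\mathrm{cov}[f(\mathsf X_1),g(\mathsf X_2)]$.

Take independent two-sided standard Brownian motions $\mathsf B_j$, and denote expectations by $\langle\cdot\rangle$. The Brownian test and the Brownian covariance are

$$
\mathsf Z(x)=\prod_{j=1}^d\mathsf B_j(x_j),\qquad \mathcal B(\mathsf X)=\|\theta\|:=\big\langle\theta(\mathsf Z)^2\big\rangle^{1/2}.\tag{II.1}
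$$

For $d=2$ this is the definition in [4]. The same seminorm applies to any signed measure $\vartheta$ for which the right-hand side of Minkowski's inequality

$$
\|\vartheta\|\le\int\prod_j|x_j|^{1/2}\,d|\vartheta|\tag{II.2}
$$

is finite. In particular, $\mathcal B(\mathsf X)$ is finite when every $\langle|\mathsf X_j|^{d/2}\rangle$ is.

On the unit cube, the identity $\langle\mathsf Z(x)\mathsf Z(y)\rangle=\prod_j\min(x_j,y_j)$ gives

$$
\|\theta\|^2=\int_{[0,1]^d}\theta(\{x>u\})^2\,du,\tag{II.3}
$$

with inequalities between vectors read coordinatewise. For uniform marginals, $\mathcal B$ thus vanishes only under independence.

We also use the mutual information $\mathcal I(\mathsf X)=\int\log(d\mu/d\pi)\,d\mu$, which is infinite if $\mu$ has no density with respect to $\pi$. Our results are governed by the rate

$$
r_m(I)=\frac{(\log m)^{d-1}}{m}\sqrt{\min(I,\log m)},\qquad 0\le I\le\infty.\tag{II.4}
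$$

**Forgery theorem of independence.** *Let $F_1,\dots,F_m$ be integrable on $[0,1]^d$, and let $0<I\le\infty$. There is a random vector $\mathsf X$ with a bounded density on $[0,1]^d$ such that*

*(a) any $d-1$ of its coordinates are independent and uniform;*

*(b) it passes all the tests $F_1,\dots,F_m$;*

*(c) $\mathcal I(\mathsf X)\le I$;*

*(d) $\mathcal B(\mathsf X)\ge c\,r_m(I)$.*

Choosing each test in view of the previous answers does not help the observer. It suffices to run that procedure on independent uniform variables and apply the theorem to the tests it selects.

To see where the rate comes from, consider all dyadic boxes of volume $2^{-n}$. They come in $L\asymp n^{d-1}$ shapes, and we choose $n$ so that their number $L2^n$ is a large multiple of $m$. Each box repeatedly multiplies the density by a small random oscillation. Conserving the tests forbids only a small fraction of the directions of motion, so after time $\tau$ we expect $\mathcal I\approx\tau L$ and $\mathcal B^2\approx\tau L4^{-n}$.

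The danger is that mass accumulates on a few intersections of boxes, where the tests could pin it down. We show that this does not happen before $\tau L$ is of order $n$. This accounts for the cutoff at $\log m$ in (II.4).

### B. Optimality of Brownian paths

Draw independent copies $\mathsf Z_1,\mathsf Z_2,\dots$ of $\mathsf Z$, once and for all. The first $m$ of them provide the index

$$
\mathcal B_m(\mathsf X)=\Big(\frac1m\sum_{i=1}^m\theta(\mathsf Z_i)^2\Big)^{1/2}.\tag{II.5}
$$

**Finite Brownian independence test.** *Let $p>d/2$. With probability at least $1-e^{-cm}$, the following inequalities hold simultaneously. For every $\mathsf X$ with uniform marginals on $[0,1]$,*

$$
\mathcal B(\mathsf X)\le C\big[\mathcal B_m(\mathsf X)+r_m(\mathcal I(\mathsf X))\big].\tag{II.6}
$$

*For every $\mathsf X$ in $\mathbb R^d$ with $\max_j\langle|\mathsf X_j|^p\rangle\le1$,*

$$
\mathcal B(\mathsf X)\le C\Big[\mathcal B_m(\mathsf X)+\frac{(\log m)^{d-1/2}}{m}\Big].\tag{II.7}
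$$

The order of the quantifiers matters. For a law fixed beforehand, a single draw already has size comparable to $\mathcal B$ with probability bounded below. Here one set of paths serves all the laws at once, including those chosen after seeing the paths.

The two theorems match. With probability at least $1-e^{-cm}$, for every $I>0$,

$$
\sup\big\{\mathcal B(\mathsf X):\ \text{uniform marginals},\ \mathcal I(\mathsf X)\le I,\ \mathcal B_m(\mathsf X)=0\big\}\asymp r_m(I),\tag{II.8}
$$

and no other $m$ tests give a smaller order. In particular, for small $\varepsilon$, the number of tests needed to exclude $\mathcal B>\varepsilon$ for all uniform pairs has order $\varepsilon^{-1}\log^{3/2}(1/\varepsilon)$. These statements concern exact expectations. The error of estimating them from data is a separate matter.

For two variables, (II.7) covers the $L_2$ setting of [4] and every exponent $p>1$. Brownian covariance itself still characterizes independence at $p=1$ [3], but the uniform guarantee does not survive there.

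**Critical forgery theorem.** *Almost surely, for every $m$ and every $\varepsilon\in(0,1)$, there is a variable $\mathsf T\ge0$ with finitely many values and $\langle\mathsf T^{d/2}\rangle=1$ such that $\mathsf X=(\mathsf T,\dots,\mathsf T)$ satisfies*

$$
\mathcal B_m(\mathsf X)=0,\qquad\mathcal B(\mathsf X)\ge1-\varepsilon.
$$

For $d=2$, the Cauchy–Schwarz inequality gives $\mathcal B^2\le\langle|\mathsf X_1|\rangle\langle|\mathsf X_2|\rangle$. So a variable can appear independent of itself on all $m$ Brownian tests while its Brownian covariance is nearly the largest that its mean allows.

### C. Mixed smoothness widths revisited

The positivity of the forged density has a consequence for approximation from above. Let $\mathcal K_d$ be the Cameron–Martin ball of the Brownian sheet, consisting of the functions $g(x)=\int_{[0,x]}\varphi$ with $\|\varphi\|_{L^2([0,1]^d)}\le1$.

**One-sided width theorem.** *For every subspace $V\subset L^1([0,1]^d)$ of dimension at most $m$, there is $g\in\mathcal K_d$ such that every $v\in V$ with $v\ge g$ almost everywhere satisfies*

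$$
\int(v-g)\ge c\,\frac{(\log m)^{d-1/2}}{m}.\tag{II.9}
$$

To see this, apply the forgery theorem with $I=\infty$ to functions spanning $V$, and take $\varphi(u)=\theta(\{x>u\})/\|\theta\|$. Then $\theta(g)=\|\theta\|$ by (II.3). Since $\mu$ is positive and agrees with Lebesgue measure on $V$,

$$
\int(v-g)=\mu(v)-\int g\ \ge\ \mu(g)-\int g=\|\theta\|.
$$

A uniform approximation becomes a majorant once a constant is added. Hence (II.9) implies the lower bound of [7] for the Kolmogorov widths of $\mathcal K_d$, and the upper bound for those widths shows that (II.9) is sharp. Allowing the error of a majorant to be measured on average, instead of uniformly, gains only a constant factor. For univariate one-sided widths, see [17].

## III. MATHEMATICAL ANALYSIS

Subsections A–C prove the forgery of independence, Subsection D the finite Brownian test, and Subsection E the critical forgery. One estimate is deferred to the Appendix.

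### A. A constrained random walk of densities

**Boxes and atoms.** For $a\in\mathbb N_0^d$, let $\mathcal D_a$ be the partition of $[0,1)^d$ into dyadic boxes with sides $2^{-a_j}$. Write $|a|=\sum_ja_j$. For $n\ge1$, set

$$
\mathcal R=\bigcup_{|k|=n}\mathcal D_k,\qquad L=\binom{n+d-1}{d-1},\qquad N=\#\mathcal R=L2^n.
$$

Each point lies in exactly $L$ boxes of $\mathcal R$. A *step function* means a function constant on each dyadic cube of side $2^{-n-1}$.

For a dyadic interval $J$ with halves $J^-,J^+$, let $h_J=\mathbf 1_{J^-}-\mathbf 1_{J^+}$. Let $\psi_J$ vanish outside $J$ and interpolate linearly the values $0,1,0,-1,0$ at the five points dividing $J$ into quarters. For a box $R$, define $h_R$ and $\psi_R$ as tensor products. For $R\in\mathcal R$, the function $h_R$ is a step function, $\psi_R$ has mean zero in each variable, and

$$
\psi_Rh_R=|\psi_R|\le\mathbf 1_R,\qquad\int|\psi_R|=2^{-d-n}.\tag{III.1}
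$$

Since $\psi_J'=4|J|^{-1}(h_{J^-}-h_{J^+})$, the mixed derivatives $\partial_1\cdots\partial_d\psi_R$ are orthogonal, with squared norm $16^d2^n$. Their inner products with $u\mapsto\theta(\{x>u\})$ equal $\theta(\psi_R)$. Bessel's inequality and (II.3) yield

$$
\|\theta\|^2\ge16^{-d}\,2^{-n}\sum_{R\in\mathcal R}\theta(\psi_R)^2.\tag{III.2}
$$

Let $E_j$ denote integration over $x_j$, and put $Q=\prod_j(1-E_j)$. This operator is self-adjoint, with $Q1=0$, $E_jQ=0$ and $Q\psi_R=\psi_R$. For a probability density $\rho$, write $H(\rho)=\int\rho\log\rho\ge0$.

**Parameters.** We may assume $I\le\log m$. Define

$$
\kappa=d!\sum_{i\ge0}(i+1)^{2d-2}e^{(i+1)/2}2^{-i},\qquad b=10d\,2^{d+2}.
$$

The series converges because $\sqrt e<2$. Let $n\ge1$ be the smallest integer with

$$
N\ge4^{d+2}\kappa\,(m+1),\tag{III.3}
$$

and set

$$
\tau=\min\Big\{\tfrac12[d(n+1)]^{2-d},\ 2^{-d-3}I/L\Big\}.\tag{III.4}
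$$

Then $N\asymp m$ and $n\asymp\log m$, so

$$
2^{-n}\asymp\frac{(\log m)^{d-1}}m,\qquad\tau L\asymp\min(I,\log m).\tag{III.5}
$$

**The walk.** We take $S$ steps of size $\eta=\sqrt{\tau/S}$, starting from $\rho_0=1$. Given the step density $\rho_s$, define the *active region* by

$$
\Omega_s=\{x:\ E_j\rho_s(x)\le b\ \text{ for all }j\}
$$

if $H(\rho_s)\le I/2$, and by $\Omega_s=\emptyset$ otherwise. Let $P_s$ be the orthogonal projection of $\mathbb R^{\mathcal R}$ onto the space of vectors $z$ satisfying

$$
\int_{\Omega_s}\rho_s\,F\sum_Rz_Rh_R=0\qquad\text{for }F=1,\ QF_1,\dots,QF_m.
$$

Thus $1-P_s$ has rank at most $m+1$. Using a fresh vector $\xi_s$ of independent symmetric signs, set

$$
\rho_{s+1}=\rho_s(1+u_s),\qquad u_s=\eta\,\mathbf 1_{\Omega_s}\sum_R(P_s\xi_s)_R\,h_R.\tag{III.6}
$$

We have $|u_s|\le\eta N$. The step densities form a compact finite-dimensional set on which $H$ is continuous. We can therefore fix $S$ so large that $|u_s|\le1/2$, and that one step changes the density by at most $1$ in the uniform norm and its entropy by at most $I/2$.

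Write $\mu_s=\rho_s\,dx$. In Subsections A–C, brackets average over the finitely many signs.

**Conservation lemma.** *For every outcome and every $s\le S$, the function $\rho_s$ is a positive step density with*

$$
\int\rho_s\,QF_i=0,\qquad E_j\rho_s\le b+1,\qquad H(\rho_s)\le I.\tag{III.7}
$$

*Moreover, $\langle\rho_s(x)\rangle=1$ and $\langle H(\rho_s)\rangle\le\tau L$.*

**Proof.** The projection conserves the total mass and the integrals of $QF_i$, which vanish initially. If $E_j\rho_s(x)>b$, the whole line through $x$ in direction $j$ is inactive, so $E_j\rho_s(x)$ does not change. Otherwise it grows by at most $1$. Likewise, the entropy stops changing once it exceeds $I/2$. This proves (III.7).

Given the past, $u_s(x)$ has mean zero and variance at most $\eta^2\sum_Rh_R(x)^2=\eta^2L$. In particular, $\langle\rho_s(x)\rangle=1$. The inequality $(1+u)\log(1+u)\le u+u^2$ gives

$$
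H(\rho_{s+1})-H(\rho_s)\le\int u_s\rho_s\log\rho_s+\int\rho_s(u_s+u_s^2).
$$

The right-hand side has conditional mean at most $\eta^2L$, and we sum over $s$. ∎

### B. Control of mass accumulation

The projections depend on the tests and on the whole history of the walk. The next lemma uses only the fact that they shorten vectors.

**Comparison lemma.** *For every $s\le S$ and every $j$,*

$$
\sum_{R,R'\in\mathcal R}\big\langle\mu_s(R\cap R')^2\big\rangle\le\frac{\kappa L^2}{N},\qquad\Big\langle\int(E_j\rho_s)^2\Big\rangle\le10.\tag{III.8}
$$

**Proof.** For $a\in\{0,\dots,n+1\}^d$, put $M_a(s)=\sum_{D\in\mathcal D_a}\langle\mu_s(D)^2\rangle$. The increment of $\mu_s(D)$ is $\eta\,v\cdot P_s\xi_s$, where $v_R=\int_{D\cap\Omega_s}\rho_sh_R$. It has conditional mean zero and conditional variance

$$
\eta^2|P_sv|^2\le\eta^2|v|^2\le\eta^2\sum_R\mu_s(D\cap R)^2.
$$

The nonempty intersections of boxes in $\mathcal D_a$ and $\mathcal D_k$ list each box of $\mathcal D_{a\vee k}$ once, where $\vee$ is the coordinatewise maximum. Hence

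$$
M_a(s+1)\le M_a(s)+\eta^2\sum_{|k|=n}M_{a\vee k}(s),\qquad M_a(0)=2^{-|a|}.\tag{III.9}
$$

The corresponding system of equalities can be solved explicitly. For two points $x,y$, let $\delta_j$ be the largest integer at most $n+1$ such that $x_j,y_j$ share a dyadic interval of length $2^{-\delta_j}$. Let

$$
K=\#\{k:\ |k|=n,\ k\le\delta\}
$$

be the number of boxes of $\mathcal R$ containing both points. Because $\sum_{|k|=n}\mathbf 1_{\{a\vee k\le\delta\}}=K\,\mathbf 1_{\{a\le\delta\}}$, the quantities $\iint\mathbf 1_{\{a\le\delta\}}(1+\eta^2K)^s\,dx\,dy$ satisfy (III.9) with equality. All coefficients are nonnegative, so induction gives

$$
M_a(s)\le\iint\mathbf 1_{\{a\le\delta\}}\,e^{\tau K}\,dx\,dy.\tag{III.10}
$$

We now count pairs of points, as in [7, Lemmas 2.3 and 2.4]. Under $dx\,dy$ the $\delta_j$ are independent, and $\{\delta_j\ge i\}$ has measure $2^{-i}$ for $0\le i\le n+1$.

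The first quantity in (III.8) equals $\sum_{k,k'}M_{k\vee k'}(s)$, which is at most $\iint K^2e^{\tau K}$. We have $K=0$ if $|\delta|<n$. Suppose $|\delta|=n+i$ with $i\ge0$. For each admissible $k$, the vector $\delta-k$ is nonnegative with sum $i$, so $K\le(i+1)^{d-1}$. Since $i+1\le d(n+1)$, (III.4) gives $\tau K\le(i+1)/2$. These pairs have measure at most

$$
(n+2)^{d-1}2^{-n-i}\le d!\,L\,2^{-n-i}.
$$

Summing over $i$ gives the bound $\kappa L2^{-n}=\kappa L^2/N$.

The second quantity equals $2^{(d-1)(n+1)}M_a(s)$, where $a_j=0$ and all other entries of $a$ are $n+1$. If $\delta_j=i$, then $K\le(i+1)(n+1)^{d-2}$, so again $\tau K\le(i+1)/2$. Thus (III.10) bounds it by $\sum_{i\ge0}2^{-i}e^{(i+1)/2}<10$. ∎

### C. From the walk to the forged law

**Escape lemma.** *For at least one outcome of the walk,*

$$
\sum_{R\in\mathcal R}\mu_S(\psi_R)^2\ge4^{-d-2}\,\tau L\,2^{-n}.\tag{III.11}
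$$

**Proof.** The vector $(\mu_s(\psi_R))_R$ starts at zero and has martingale increments $\eta A_sP_s\xi_s$, where

$$
A_s(R,R')=\int_{\Omega_s}\rho_s\,\psi_Rh_{R'}.
$$

In terms of the Hilbert–Schmidt norm,

$$
\Big\langle\sum_R\mu_S(\psi_R)^2\Big\rangle=\eta^2\sum_{s<S}\big\langle\|A_sP_s\|_{\rm HS}^2\big\rangle.\tag{III.12}
$$

We first check that little mass is inactive. We have $\mu_s(\{E_j\rho_s>b\})\le b^{-1}\int(E_j\rho_s)^2$. Applying Markov's inequality to the entropy and using the two previous lemmas, we obtain

$$
\langle\mu_s(\Omega_s^c)\rangle\le\frac{2\tau L}{I}+\frac{10d}{b}\le2^{-d-1}.
$$

By (III.1), $\operatorname{tr}A_s=\int_{\Omega_s}\rho_s\sum_R|\psi_R|$. The function $\sum_R|\psi_R|$ is at most $L$ and has integral $2^{-d}L$. Since $\langle\rho_s\rangle=1$, it follows that

$$
\langle\operatorname{tr}A_s\rangle\ge2^{-d}L-2^{-d-1}L=2^{-d-1}L.
$$

On the other hand, splitting $A_s=A_sP_s+A_s(1-P_s)$ and applying the Cauchy–Schwarz inequality gives

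$$
\operatorname{tr}A_s\le\sqrt N\,\|A_sP_s\|_{\rm HS}+\sqrt{m+1}\,\|A_s\|_{\rm HS}.
$$

Because $|A_s(R,R')|\le\mu_s(R\cap R')$, Eqs. (III.8) and (III.3) bound the mean of the last term by $2^{-d-2}L$. Therefore

$$
\big\langle\|A_sP_s\|_{\rm HS}^2\big\rangle\ge4^{-d-2}L^2/N=4^{-d-2}L2^{-n}.
$$

Substituting in (III.12) proves (III.11) on average, and hence for some outcome. ∎

**Proof of the forgery theorem of independence.** Let $\rho=\rho_S$ be such an outcome. It remains to restore the marginals. Put $\epsilon=1/(b+1)$ and

$$
\tilde\rho=1+2^{-d}\epsilon\,Q\rho.
$$

For $G\subset\{1,\dots,d\}$, write $E_G=\prod_{j\in G}E_j$. Expanding $Q\rho=Q(\rho-1)$ shows that $\tilde\rho$ is the average of the $2^d$ functions

$$
\tilde\rho_G=1+(-1)^{|G|}\epsilon\,(E_G\rho-1).
$$

We claim that each of them is a probability density with entropy at most $I$. They all have integral one, and $H(E_G\rho)\le H(\rho)\le I$ by Jensen's inequality.

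If $|G|$ is even, $\tilde\rho_G$ is a mixture of $1$ and $E_G\rho$, and the claim follows by convexity.

If $|G|$ is odd, then $0\le E_G\rho\le b+1$ by (III.7), so $\tilde\rho_G>0$. The function $\phi(v)=v\log v-v+1$ satisfies $\phi(v)\le(v-1)^2$ for $v\ge0$. It also satisfies $\phi(v)\ge\epsilon(v-1)^2/2$ on $[0,b+1]$, where $\phi''\ge\epsilon$. Consequently,

$$
H(\tilde\rho_G)\le\epsilon^2\int(E_G\rho-1)^2\le2\epsilon\,H(E_G\rho)\le I.
$$

By convexity, $\tilde\rho$ is a bounded probability density with $H(\tilde\rho)\le I$. Let $\mathsf X$ have this density. The identities $E_j\tilde\rho=1$ give (a). Thus $\pi$ is Lebesgue measure, which gives (c) and $\theta=2^{-d}\epsilon\,Q\rho\,dx$. Self-adjointness of $Q$ and (III.7) give (b).

Finally, $\theta(\psi_R)=2^{-d}\epsilon\,\mu_S(\psi_R)$. Equations (III.2), (III.11) and (III.5) yield

$$
\mathcal B(\mathsf X)^2\ge c\,\tau L\,4^{-n}\asymp r_m(I)^2,
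$$

which is (d). ∎

### D. Uniform detection by Brownian paths

**Normalization.** Put

$$
q=\min(p/d,1)\in(\tfrac12,1],\qquad w(t)=(1+|t|)^q,\qquad W(x)=\prod_jw(x_j).
$$

Let $\mathcal E$ be the separable Banach space of continuous functions $F$ on $\mathbb R^d$ such that $F/W$ vanishes at infinity, with norm $\|F\|_W=\sup|F|/W$. By the law of the iterated logarithm, $\mathsf Z\in\mathcal E$ a.s. Define also

$$
\|F\|_*=\sup_{\nu=2,3,\dots}\frac{\|F\|_{L^\nu([0,1]^d)}}{\sqrt\nu},\qquad [F]=\|F\|_*+\frac{\|F\|_W}{\sqrt{\log m}}.
$$

Under the moment hypothesis of (II.7), Hölder's inequality gives $\int W\,d|\theta|\le2^{d+1}$, and so $|\theta(F)|\le2^{d+1}\|F\|_W$.

For uniform marginals, we combine the variational inequality for entropy with the moment criterion for subgaussian variables [18]. For all real $t$, they give

$$
t\,\theta(F)\le\mathcal I(\mathsf X)+\log\int_{[0,1]^d} e^{t(F-\int F)}\le\mathcal I(\mathsf X)+Ct^2\|F\|_*^2.
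$$

Optimizing in $t$ yields $|\theta(F)|\le C\sqrt{\mathcal I(\mathsf X)}\,\|F\|_*$.

Let $\Theta$ consist of the measures $\theta/\sqrt{\log m}$ from the first class, and the measures $\theta/\sqrt{\mathcal I(\mathsf X)}$ from the second with $0<\mathcal I(\mathsf X)<\infty$. Then

$$
|\vartheta(F)|\le C\,[F]\qquad(\vartheta\in\Theta,\ F\in\mathcal E).\tag{III.13}
$$

In particular, $\Theta$ is bounded in the dual of $\mathcal E$, and $\|\vartheta\|\le C$ by (II.2).

Uniform marginals satisfy the moment hypothesis, and $\mathcal I(\mathsf X)=0$ implies $\theta=0$. Both (II.6) and (II.7) therefore follow if, with the stated probability,

$$
\|\vartheta\|\le\frac Cm\sum_{i=1}^m|\vartheta(\mathsf Z_i)|+r\quad\text{for all }\vartheta\in\Theta,\qquad r=C_1\frac{(\log m)^{d-1}}m.\tag{III.14}
$$

For bounded $m$ this holds by enlarging $C_1$, so we assume that $m$ is large.

The following estimate is proved in the Appendix.

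**Multiscale lemma.** *Let $d\le n\le\log_2m$. The field $\bar{\mathsf Z}=m^{-1/2}\sum_{i\le m}\mathsf Z_i$ splits as $\bar{\mathsf Z}^{\le n}+\bar{\mathsf Z}^{>n}$, where*

$$
\Big\langle\sup_{\|\vartheta\|\le1}|\vartheta(\bar{\mathsf Z}^{\le n})|\Big\rangle\le\sqrt{2^{d+1}n^{d-1}2^n},\qquad\big\langle[\bar{\mathsf Z}^{>n}]\big\rangle\le C\sqrt{n^{d-1}2^{-n}}.\tag{III.15}
$$

*The supremum runs over signed measures with $\int W\,d|\vartheta|<\infty$.*

We also use Gaussian hypercontractivity [19, Theorem 5.10]. A polynomial $U$ of degree at most $k$ in jointly Gaussian variables, or an $L^2$ limit of such polynomials, satisfies

$$
\|U\|_\nu\le(\nu-1)^{k/2}\|U\|_2\qquad(\nu\ge2),\tag{III.16}
$$

where $\|U\|_\nu=\langle|U|^\nu\rangle^{1/\nu}$.

**Proof of the finite Brownian independence test.** Following the method of [16], set

$$
\Theta_r=\{r\vartheta/\|\vartheta\|:\ \vartheta\in\Theta,\ \|\vartheta\|\ge r\},\qquad\chi(v)=\min(|v|,r).
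$$

There is nothing to prove if $\Theta_r$ is empty. Its elements have $\|\vartheta\|=r$ and still obey (III.13).

For $\vartheta\in\Theta_r$, (III.16) gives $\langle\vartheta(\mathsf Z)^4\rangle\le9^dr^4$. By the Paley–Zygmund inequality, $|\vartheta(\mathsf Z)|\ge r/2$ with probability at least $\frac9{16}9^{-d}$. Hence

$$
\langle\chi(\vartheta(\mathsf Z))\rangle\ge4\alpha r,\qquad\alpha=9^{-d}/16.
$$

Consider the largest downward deviation,

$$
\Xi=\sup_{\vartheta\in\Theta_r}\Big(\langle\chi(\vartheta(\mathsf Z))\rangle-\frac1m\sum_i\chi(\vartheta(\mathsf Z_i))\Big).
$$

It is measurable, because $\Theta_r$ is separable and metrizable in the weak-* topology and the expression is continuous on it.

The function $\chi$ is $1$-Lipschitz with $\chi(0)=0$. The symmetrization and contraction inequalities [20, Lemma 6.3 and Theorem 4.12] therefore give

$$
\langle\Xi\rangle\le\frac4m\Big\langle\sup_{\vartheta\in\Theta_r}\Big|\sum_i\varepsilon_i\,\vartheta(\mathsf Z_i)\Big|\Big\rangle
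$$

with independent symmetric signs $\varepsilon_i$. These signs can be dropped because $\mathsf Z$ is symmetric. By (III.13) and (III.15),

$$
\langle\Xi\rangle\le4r\sqrt{\frac{2^{d+1}n^{d-1}2^n}{m}}+C\sqrt{\frac{n^{d-1}2^{-n}}{m}}.
$$

Choose the largest $n$ for which the first term is at most $\alpha r$. For large $m$ we have $d\le n\le\log_2m$ and $n^{d-1}2^n\asymp m$. The second term then has order $(\log m)^{d-1}/m$, so it is at most $\alpha r$ if $C_1$ is large enough.

Changing one $\mathsf Z_i$ changes $\Xi$ by at most $r/m$. The bounded differences inequality [18] shows that $\Xi\le3\alpha r$ with probability at least $1-e^{-2\alpha^2m}$. On this event, $m^{-1}\sum_i|\vartheta(\mathsf Z_i)|\ge\alpha r$ throughout $\Theta_r$. By homogeneity, this average is at least $\alpha\|\vartheta\|$ for every $\vartheta\in\Theta$ with $\|\vartheta\|\ge r$. This proves (III.14). ∎

### E. Forgery at the critical moment

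**Proof of the critical forgery theorem.** Write $\mathsf Z_i(x)=\prod_j\mathsf B_{ij}(x_j)$. In logarithmic time, $(t^{-1/2}\mathsf B_{ij}(t))_{i\le m,\,j\le d}$ is an ergodic Ornstein–Uhlenbeck process. Almost surely, for every $m$, it visits each nonempty open subset of $\mathbb R^{md}$ at arbitrarily late times. Fix paths with this property.

Set $\gamma=\varepsilon/(4m)$, and choose $t_*\ge1$ with $2^dt_*^{-d(d-1)/2}\le\gamma$. Define $v(t)\in\mathbb R^m$ by $v_i(t)=t^{-d/2}\mathsf Z_i(t,\dots,t)$, and let $e_1,\dots,e_m$ be the standard basis. We can select distinct times $t_a\ge t_*$, for $-m\le a\le m$, such that

$$
|\mathsf B_{ij}(t_a)|\le2\sqrt{t_a},\qquad|v(t_0)|_\infty\le\gamma,\qquad|v(t_{\pm i})\mp e_i|_\infty\le\gamma.
$$

For $u\in[-1,1]^m$, the weights $\omega_0=1-\varepsilon/2$ and $\omega_{\pm i}=\gamma(1\pm u_i)$ are nonnegative and sum to one. Let $\mathsf T=t_a$ with probability $\omega_at_a^{-d/2}$, and let $\mathsf T=0$ otherwise. Then

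$$
\langle\mathsf T^{d/2}\rangle=1,\qquad\big(2\langle\sqrt{\mathsf T}\rangle\big)^d\le\gamma.
$$

For $\mathsf X=(\mathsf T,\dots,\mathsf T)$, the number $\mu(\mathsf Z_i)=\sum_a\omega_av_i(t_a)$ lies within $\gamma$ of $2\gamma u_i$, and $|\pi(\mathsf Z_i)|\le\gamma$. Thus

$$
\big(\theta(\mathsf Z_i)\big)_{i\le m}=2\gamma\,\big(u-g(u)\big),
$$

where $g$ maps $[-1,1]^m$ continuously into itself. Brouwer's theorem provides a fixed point, at which $\mathcal B_m(\mathsf X)=0$.

If $\mathsf T'$ is an independent copy of $\mathsf T$, then $\|\mu\|^2=\langle\min(\mathsf T,\mathsf T')^d\rangle\ge\omega_0^2$. Also $\|\pi\|\le\langle\sqrt{\mathsf T}\rangle^d\le\gamma$ by (II.2). Hence $\mathcal B(\mathsf X)\ge\omega_0-\gamma\ge1-\varepsilon$. ∎

## APPENDIX: COMPLETION OF PROOFS

We prove the multiscale lemma. The ingredient that handles unbounded variables is a Lévy–Ciesielski expansion on grids that thin out at long times.

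### 1. Expansion on the whole line

The map $\Phi(t)=\operatorname{sgn}(t)[1-(1+|t|)^{1-2q}]$ is a bijection from $\mathbb R$ onto $(-1,1)$, with $\Phi'=(2q-1)w^{-2}$. The grids $\Gamma_k=\{t:2^k\Phi(t)\in\mathbb Z\}$ are nested and have $2^{k+1}-1$ points.

Let $\mathsf B^{(k)}$ be the conditional mean of $\mathsf B$ given its values on $\Gamma_k$. It is affine between consecutive grid points and constant beyond the extreme ones, and $\mathsf B^{(0)}=0$. If $t'$ is the grid point closest to $t$ among those between $0$ and $t$, then

$$
\big\langle(\mathsf B(t)-\mathsf B^{(k)}(t))^2\big\rangle\le|t-t'|\le\frac{2^{-k}w(t)^2}{2q-1}.
$$

The martingale differences $\Delta_k\mathsf B=\mathsf B^{(k)}-\mathsf B^{(k-1)}$, for $k\ge1$, are mutually uncorrelated fields. Therefore so are

$$
\mathsf Y_l(x)=\sum_{k_j\ge1,\ |k|=l}\ \prod_j\Delta_{k_j}\mathsf B_j(x_j),\qquad l\ge d.
$$

For every $x$ we have $\mathsf Z(x)=\sum_l\mathsf Y_l(x)$ in mean square, and

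$$
\langle\mathsf Y_l(x)^2\rangle\le C\sigma_l^2\,W(x)^2,\qquad\sigma_l^2=l^{d-1}2^{-l}.\tag{A.1}
$$

This also exhibits $\vartheta(\mathsf Z)$ as an $L^2$ limit of Gaussian polynomials of degree $d$ whenever $\int W\,d|\vartheta|<\infty$.

Set $\mathsf Z^{\le n}=\sum_{l\le n}\mathsf Y_l$ and $\mathsf Z^{>n}=\mathsf Z-\mathsf Z^{\le n}$. A bar denotes the sum of the $m$ independent copies divided by $\sqrt m$.

### 2. Coarse scales

The field $\mathsf Z^{\le n}$ takes values in a fixed space of dimension at most

$$
\sum_{l\le n}l^{d-1}2^{l+d}\le2^{d+1}n^{d-1}2^n=:N'.
$$

We can thus write $\mathsf Z^{\le n}=\sum_a\zeta_af_a$ with at most $N'$ terms, deterministic functions $f_a$, and centered orthonormal random variables $\zeta_a$. Since $\mathsf Z^{\le n}$ and $\mathsf Z^{>n}$ are uncorrelated,

$$
\sum_a\vartheta(f_a)^2=\langle\vartheta(\mathsf Z^{\le n})^2\rangle\le\|\vartheta\|^2.
$$

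Hence $|\vartheta(\bar{\mathsf Z}^{\le n})|\le\|\vartheta\|\,(\sum_a\bar\zeta_a^2)^{1/2}$. The last factor has mean at most $\sqrt{N'}$, which is the first bound in (III.15).

### 3. Fine scales

**Pointwise moments.** Fix $x$, and let $V$ be the average of the $m$ copies of $\mathsf Y_l(x)^2/W(x)^2$. By (A.1) and (III.16), it has mean at most $C\sigma_l^2$ and standard deviation at most $C\sigma_l^2/\sqrt m$. It is a Gaussian polynomial of degree $2d$, so applying (III.16) to $V-\langle V\rangle$ gives

$$
\|V\|_\nu\le C\sigma_l^2\big(1+\nu^d/\sqrt m\big).
$$

The variable $\mathsf Y_l(x)$ is symmetric. Khintchine's inequality then gives, for $2\le\nu\le l$,

$$
\Big\|\frac{\bar{\mathsf Y}_l(x)}{W(x)}\Big\|_\nu\le\sqrt\nu\,\|V\|_\nu^{1/2}\le\beta_l\sqrt\nu,\qquad\beta_l=C\sigma_l\Big(1+\frac{l^d}{\sqrt m}\Big)^{1/2}.\tag{A.2}
$$

**The weighted supremum.** In each variable, $\bar{\mathsf Y}_l$ is affine between consecutive points of $\Gamma_l$, and $w$ is concave there. Beyond the extreme points, $\bar{\mathsf Y}_l$ is constant while $w$ increases. So the maximum of $|\bar{\mathsf Y}_l|/W$ is attained on $\Gamma_l^d$, which has at most $2^{d(l+1)}$ points. Taking $\nu=l$ in (A.2) yields

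$$
\big\langle\|\bar{\mathsf Y}_l\|_W\big\rangle\le2^{d(l+1)/l}\beta_l\sqrt l\le4^d\beta_l\sqrt l.\tag{A.3}
$$

**The subgaussian norm.** On the unit cube $W\le2^d$. The exponents $\nu>l$ therefore contribute at most $2^d\|\bar{\mathsf Y}_l\|_W/\sqrt l$ to $\|\bar{\mathsf Y}_l\|_*$. For the others, Fubini's theorem, (A.2) and Markov's inequality give, for $z\ge2$,

$$
\mathbf P\Big(\max_{2\le\nu\le l}\frac{\|\bar{\mathsf Y}_l\|_{L^\nu([0,1]^d)}}{\sqrt\nu}>2^d\beta_lz\Big)\le\sum_{\nu\ge2}z^{-\nu}\le2z^{-2}.
$$

Integrating this tail and using (A.3) gives $\langle\|\bar{\mathsf Y}_l\|_*\rangle\le C\beta_l$.

**Summation.** Since $n\le\log_2m$, we have $l^d/\sqrt m\le C(l/n)^d$ and $l/\log m\le Cl/n$. For $l>n$ it follows that

$$
\big\langle[\bar{\mathsf Y}_l]\big\rangle\le C\beta_l\Big(1+\sqrt{\frac l{\log m}}\Big)\le C\sigma_n\Big(\frac ln\Big)^d2^{-(l-n)/2}.
$$

As $l/n\le1+(l-n)$, these bounds sum to at most $C\sigma_n$. The series $\sum_{l>n}\bar{\mathsf Y}_l$ thus converges a.s. in $\mathcal E$. Its sum agrees a.s. with $\bar{\mathsf Z}^{>n}$ at rational points, and hence everywhere by continuity. This is the second bound in (III.15). ∎
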